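# Learning Safety Constraints from Polynomially Many Noisy Demonstrations with Unknown Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that shared safety constraints can be learned from polynomially many demonstrations whose rewards are never observed. Earlier guarantees for this problem are exponential in the feature dimension $d$. For Boltzmann-rational demonstrators and $n$ linear constraints, our method needs $\tilde O(nd^{5/2}/\delta^2)$ demonstrations. Each may have its own unknown reward, environment and rationality level $\beta$, and a small fraction may be unsafe. With probability $1-\delta$, the learned constraints give an exactly safe policy for a new task from the same population, with regret at most $(d+3\sqrt d)/\beta$. They also reproduce the demonstrators' behavior in total variation, and for that goal the sample bound is optimal up to $\sqrt d$ and logarithmic factors. In contrast, every learner needs exponentially many demonstrations if the demonstrators are exactly optimal, if the whole learned set must be safe, or if the regret must be a constant factor below $d/\beta$.

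## 1 Introduction

Lindner et al. (2024) asked how to infer the constraints of a Constrained Markov Decision Process (CMDP) when the demonstrators share those constraints but pursue different, unknown rewards. Their algorithm, CoCoRL, permits only the convex hull of the demonstrated feature expectations. This is always safe. However, its sample bounds are exponential in $d$, and one unsafe demonstration voids the guarantee. Kim et al. (2023) obtain polynomial bounds, but need the reward of every demonstration. Can constraints be learned from polynomially many demonstrations with no information about their rewards?

We show that they can, and that the demonstrators' noise is what makes it possible. Suppose a speed limit restricts some noisy drivers. The distribution of their behavior then ends abruptly at the limit, whatever their destinations, and this edge survives when the data are pooled. Other edges may come from the road itself, but respecting those costs little. The difficulty is that there are exponentially many plausible edges, each demonstrator has a different unknown scale, and we see each demonstrator once.

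**Contributions.** (1) We prove exponential lower bounds for exactly optimal demonstrations, for conservative safe sets such as CoCoRL's, and for regret below $d/\beta$ (Section 3.2). (2) We give a certificate for learned constraints that does not involve rewards, and an algorithm, LoCert, built on it (Sections 4.1–4.3). (3) We prove that LoCert has polynomial sample complexity, independent of $\beta$, and tolerates unsafe demonstrations (Theorems 1 and 2). (4) We prove a nearly matching statistical lower bound (Theorem 3), and show that a polynomial-time algorithm would learn DNF formulas (Section 4.6).

## 2 Background

**Constrained MDPs.** Given features $\mathbf f(s,a)\in[0,1]^d$, we identify a policy with its normalized feature expectation $x=(1-\gamma)\,\mathbb E\sum_t\gamma^t\mathbf f(s_t,a_t)$. An environment enters only through its set $K$ of achievable vectors. We assume $K$ is compact and convex, as it is for finite MDPs (Altman, 1999). Returns $G(x)$ and costs are affine in $x$. The *true safe set* is
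$$\mathcal F=\{x:\ell_1(x)\ge0,\dots,\ell_n(x)\ge0\}$$
for unknown affine functions $\ell_j$. The *regret* of $x$ is $\max_{K\cap\mathcal F}G-G(x)$.

**Log-concave measures.** A probability measure $\nu$ is log-concave if it has a log-concave density on the affine hull of its support. Point masses are included. We write $\nu_A=\nu(\cdot\mid A)$, which is log-concave for convex $A$. We use three facts about log-concave $\nu$.

- **(F1)** *Isoperimetry* (Lovász and Vempala, 2007). Let $\nu$ have a density supported in a convex body $Q$. If the chord of $Q$ through $u,v$ has endpoints $p,q$, in the order $p,u,v,q$, put $d_Q(u,v)=\frac{|u-v||p-q|}{|p-u||v-q|}$. Every measurable partition $Q_1,Q_2,Q_3$ of $Q$ satisfies $\nu(Q_3)\ge d_Q(Q_1,Q_2)\,\nu(Q_1)\,\nu(Q_2)$, where $d_Q(Q_1,Q_2)$ is the infimum over pairs.
- **(F2)** *Grünbaum's inequality* (see Lovász and Vempala, 2007). A closed halfspace containing the mean of $\nu$ has mass at least $1/e$.
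- **(F3)** *Anti-concentration* (Carbery and Wright, 2001). There is an absolute constant $c_0$ such that $\nu(|V|\le t\|V\|)\le c_0t$ for all $t>0$ and all affine $V$ with $\|V\|:=\|V\|_{L^2(\nu)}>0$.

**Uniform convergence.** Linear forms on $\mathbb R^{d+1}$ induce at most $(2M+1)^{d+1}$ sign patterns in $\{-,0,+\}^M$ on $M$ vectors. Vapnik's relative deviation bound (Anthony and Shawe-Taylor, 1993) therefore gives the following.

- **(F4)** Consider all sets $E\subseteq\mathbb R^d$ obtained by applying a fixed Boolean rule to the signs of $r$ affine functions. Let $\hat p$ be the empirical law of $k\ge2$ samples from $p$. With probability at least $1-1/k$, all such sets satisfy $p(E)\le2\hat p(E)+O(rd\log k/k)$.

All constants hidden by $O(\cdot)$ are absolute.

## 3 Problem Setup and Conservative Approaches

We first state the learning problem. We then show why it cannot be solved efficiently with optimal demonstrators or conservative safe sets.

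### 3.1 Problem Setup

A Boltzmann task consists of an environment $K$, a return $G$ and a rationality level $\beta\in(0,\infty)$. Without constraints, its demonstrator would draw from
$$\nu(dx)\propto e^{\beta G(x)}\,\mathbb 1_K(x)\,dx,\tag{1}$$
where $dx$ is volume on the affine hull of $K$. Under the constraints, it draws from $\nu_{\mathcal F}$. This is Assumption 3 of Lindner et al. (2024), with the base measure, which they leave implicit, taken to be volume on feature expectations. We allow more general tasks.

**Assumption 1 (Log-concave tasks).** A task is a compactly supported log-concave probability measure $\nu$ with $\nu(\mathcal F)>0$. Tasks follow an arbitrary unknown distribution $P$. Demonstrations thus have law $\mu=\mathbb E_{\nu\sim P}\,\nu_{\mathcal F}$.

This also covers concave returns and Boltzmann laws over occupancy measures. No lower bound on $\nu(\mathcal F)$ is needed. Since point masses are tasks, arbitrary safe demonstrators may be mixed into the population.

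**Assumption 2 (Contamination).** The learner sees i.i.d. points from a law $\tilde\mu$ with $\mathrm{TV}(\tilde\mu,\mu)\le\eta$. It knows the upper bounds $n$ and $\eta$, and observes nothing else during training.

In particular, a fraction $\eta$ of the demonstrations may be unsafe.

The learner outputs a polyhedron $\mathcal S$. At evaluation it receives a fresh task $\nu\sim P$ and plans under $\mathcal S$. Define
$$\Delta_\nu(A,A')=\mathrm{TV}(\nu_A,\nu_{A'})=\max\{\nu_A(A'^c),\,\nu_{A'}(A^c)\},$$
with $\Delta_\nu=1$ if either set is $\nu$-null. The equality holds because the two laws have overlap $\nu(A\cap A')/\max\{\nu(A),\nu(A')\}$. Our loss is
$$\mathrm{err}(\mathcal S)=\mathbb E_{\nu\sim P}\,\Delta_\nu(\mathcal S,\mathcal F).$$
It penalizes both unsafe and overly cautious constraints.

### 3.2 Limitations of Optimal Demonstrations and Conservative Safe Sets

The next three results hold for $d\ge2$, with one known environment, at most one constraint, returns in $[0,1]$ and no contamination. The learner gets $k$ demonstrations and the evaluation task.

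**Proposition 1 (Optimal demonstrations are not enough).** *Suppose demonstrators are exactly optimal. For every learner there is an instance on which, with probability at least $\frac12-\frac{k+1}2e^{-(d-1)/8}$, its policy is unsafe or has regret at least $1/8$.*

A blocked optimal demonstrator can retreat to a vertex that reveals nothing about what blocked it. A noisy one fills the region near that vertex.

**Proposition 2 (Conservative sets are too small).** *Fix any $\beta>0$. Suppose a learner ensures $\mathcal S\cap K\subseteq\mathcal F$ with probability at least $1-\delta$ on all Boltzmann instances. Then on some such instance, with probability at least $1-\delta-ke^{-(d-1)/8}$, every policy in $\mathcal S$ has regret at least $1/8$.*

This applies to CoCoRL with $\delta=0$, so its exponential cost is inherent.

**Proposition 3 (The $d/\beta$ barrier).** *Let $\beta\ge d$ and $\alpha\in(0,1)$. For every learner there is a Boltzmann instance on which, with probability at least $\frac12-\frac32ke^{-\alpha^2d/2}$, its policy is unsafe or has regret at least $(1-\alpha)d/\beta$.*

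These bounds leave one natural goal: from noisy demonstrations, be safe on most tasks with regret about $d/\beta$. We now achieve it.

## 4 Locally Certified Constraint Learning (LoCert)

LoCert uses $2k$ demonstrations, where $k\ge2$, and has three steps:

1. Build a finite family of candidate safe sets from the first $k$ demonstrations.
2. Use the other $k$ to select $T$ candidates, and let $\mathcal S$ be their intersection.
3. For a new task $\nu$, return the mean of $\nu_{\mathcal S}$.

We begin with the certificate behind step 2. All proofs are in Appendix A.

### 4.1 Certifying Constraints without Rewards

For $x\in\mathcal S$, let $M_{\mathcal S}(x)=\{z:x+z\in\mathcal S,\ x-z\in\mathcal S\}$ be the centered Macbeath region (Macbeath, 1952). For a polyhedron $H$, put
$$B(\mathcal S,H)=\Big\{x\in\mathcal S:\ x+\tfrac1{\sqrt{2d}}M_{\mathcal S}(x)\not\subseteq H\Big\}.$$
These are the points where $H$ is locally much more restrictive than $\mathcal S$.

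**Lemma 1 (Local certificate).** *For all polyhedra $\mathcal S,H$ and every compactly supported log-concave $\nu$ with $\nu(H)>0$,*
$$\Delta_\nu(\mathcal S,H)\le\nu_H(\mathcal S^c)+(1+\sqrt{2d})\,\nu_H\big(B(\mathcal S,H)\big).$$

The right side is linear in $\nu_H$. Taking $H=\mathcal F$ and averaging over tasks gives
$$\mathrm{err}(\mathcal S)\le\mu(\mathcal S^c)+(1+\sqrt{2d})\,\mu\big(B(\mathcal S,\mathcal F)\big).$$
The tasks now appear only through $\mu$, which we can sample. We do not know $\mathcal F$, so we make the last term small for every candidate.

### 4.2 Selecting Few Constraints

Intersecting all candidates would be too conservative. The next lemma shows that few of them matter at any one point.

**Lemma 2 (Leave-one-out bound).** *Let $H_0,\dots,H_T$ be polyhedra and $x\in\mathbb R^d$. At most $2d$ indices $t$ satisfy $x\in B\big(\bigcap_{s\ne t}H_s,\,H_t\big)$.*

This lets us use reweighting in the style of Clarkson (1995).

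> **Algorithm 1 (Selection).** Input: a finite nonempty family $\mathcal V$ of polyhedra, an integer $T\ge1$, and points $y_1,\dots,y_k$.
>
> Give every $H\in\mathcal V$ weight 1. For $i=1,\dots,k$:
> 1. Draw $T$ members of $\mathcal V$ independently, in proportion to their weights. Call their intersection $\mathcal S_i$.
> 2. Double the weight of every $H$ with $y_i\in B(\mathcal S_i,H)$.
>
> Return $\mathcal S=\mathcal S_i$ for a uniformly random $i$.

**Lemma 3 (Selection).** *If the $y_i$ are i.i.d. from $\tilde\mu$, then every $H\in\mathcal V$ satisfies*
$$\mathbb E\,\tilde\mu\big(B(\mathcal S,H)\big)\le\frac{3d}T+\frac{\log_2|\mathcal V|}k.$$

### 4.3 Constructing the Candidates

A fixed grid of constraints would have to become finer as $\beta$ grows. We let the data set the scale instead.

Put $D=d+1$ and $R=Dk^2$. Write $\bar x=(x,1)$, and regard affine functions as linear forms on $\mathbb R^D$. Given $x_1,\dots,x_k$, the *probes* are the vectors $\bar x_i$ and all vectors
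$$\alpha_b\,b-\tfrac rR\,\bar x_i.$$
Here $r\in\{1,\dots,R\}$, $\bar x_i=\sum_{b\in I}\alpha_bb$ is any expansion in a linearly independent set $I\subseteq\{\bar x_1,\dots,\bar x_k\}$, and $b\in I$.

For each sign pattern that linear forms attain on the probes, keep one *representative* form. Let $\mathcal V$ consist of all sets $\{\ell'_1\ge0,\dots,\ell'_n\ge0\}$ that are built from representatives and exclude at most $2\eta k+\ln k$ sample points. Set
$$\varepsilon=\eta+\frac{nd\ln k}k.$$

**Lemma 4 (Candidates).** *The family $\mathcal V$ is nonempty and $\log|\mathcal V|=O(nd^2\log k)$. With probability at least $1-3/k$:*

1. *every $H\in\mathcal V$ has $\mu(H^c)=O(\varepsilon)$;*
2. *some $H^\star\in\mathcal V$ has $\mathrm{err}(H^\star)=O(d\varepsilon)$.*

### 4.4 Safety and Convergence

**Theorem 1 (Polynomial sample complexity).** *Under Assumptions 1 and 2, LoCert with $T=\lceil d^{3/4}/\sqrt\varepsilon\,\rceil$ satisfies*
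$$\mathbb E\,\mathrm{err}(\mathcal S)=O\left(d^{3/4}\sqrt{\eta+\frac{nd\log k}k}\right).$$
*In particular, there is an absolute $c>0$ such that, if $\delta\in(0,\frac12]$ and $\eta\le c\delta^2d^{-3/2}$, then*
$$k=O\left(\frac{nd^{5/2}}{\delta^2}\log\frac{nd}\delta\right)$$
*suffices for expected error $\delta$, using $O(nd^{3/2}/\delta)$ inferred constraints.*

The bound does not depend on the rewards, the dynamics, the rationality levels or the number of distinct tasks. It converts into exact safety as follows.

**Theorem 2 (Safe and near-optimal policies).** *Suppose tasks have the form (1) and $\mathbb E\,\mathrm{err}(\mathcal S)\le\delta/4$. With probability at least $1-\delta$ over training and $\nu\sim P$, the mean of $\nu_{\mathcal S}$ lies in $K\cap\mathcal F$ and has regret at most $(d+3\sqrt d)/\beta$.*

With Proposition 3, this places the threshold between polynomial and exponential sample complexity at regret $d/\beta$, including the leading constant. With Proposition 1, it shows a discontinuity: one polynomial bound holds for all finite $\beta$, and none holds for exactly optimal demonstrators.

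The rate in Theorem 1 is nearly optimal, even for learners that do not commit to a set.

**Theorem 3 (Minimax lower bound).** *Let $d\ge4$. Consider any learner that maps $k$ demonstrations and a task $\nu$ to a distribution $\hat\nu$. On some instance satisfying Assumptions 1 and 2, with tasks of the form (1),*
$$\mathbb E\,\mathrm{TV}(\hat\nu,\nu_{\mathcal F})\ge c\min\left\{1,\ d^{1/2}\sqrt{\eta+\frac{nd}k}\right\},$$
*where $c>0$ is absolute.*

So small error $\delta$ requires $k=\Omega(nd^2/\delta^2)$ and $\eta=O(\delta^2/d)$. Both match Theorem 1 up to $\sqrt d$ and logarithms. The construction uses several environments. Faster rates may be possible in a single one.

### 4.5 Estimating Feature Expectations

Assumption 2 also absorbs estimation error, after a small Gaussian perturbation.

**Proposition 4 (Finitely many rollouts).** *Suppose every task has the form (1), with $\beta\le\bar\beta$, returns in $[0,1]$, and a ball of radius $r_0$ inside $K\cap\mathcal F$. For $\eta\in(0,1)$, estimate each demonstration by averaging*
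$$n_{\rm traj}\ge\frac{d^2(d+\bar\beta)^2}{\eta^4r_0^2}$$
*independent rollouts, and add noise $\mathcal N(0,\sigma^2I)$ with $\sigma=\eta r_0/(2\sqrt d(d+\bar\beta))$. The resulting points satisfy Assumption 2.*

The total number of trajectories is then polynomial in $n,d,\bar\beta,1/r_0$ and $1/\delta$.

### 4.6 Computational Cost

Testing $y\in B(\mathcal S,H)$ takes $n$ linear programs, but LoCert enumerates up to $k^{O(nd^2)}$ candidates. Superpolynomial time is probably unavoidable.

**Proposition 5 (Hardness).** *Suppose an algorithm for $n=1$ and $\eta=0$ returns a polyhedron with expected error at most $\delta$ in time $\mathrm{poly}(d,1/\delta)$. Then polynomial-size DNF formulas are PAC learnable in polynomial time under every distribution.*

That conclusion fails under the random $K$-SAT refutation assumption of Daniely and Shalev-Shwartz (2016).

## 5 Related Work

**Constraint learning in RL.** The closest work is Lindner et al. (2024). Their bound for optimal demonstrations grows with the number of vertices of the safe set, and their Boltzmann bound is exponential in $\beta d$. The proof of the latter gives each vertex positive probability, so it does not apply to the continuous law (1). They list unsafe demonstrations as future work. Scobee and Sastry (2020) and Kim et al. (2023) use known rewards. Kim et al. also observe that the convex hull can be very suboptimal on new tasks, and Proposition 2 proves this for all conservative sets. Shah et al. (2026) handle unknown rewards by clustering the experts. Jabbari et al. (2016) predict solutions of linear programs with unknown constraints and a known objective. We know of no earlier polynomial bound for arbitrary unobserved rewards.

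**Informative noise.** Chan et al. (2021) show that Boltzmann-rational behavior can reveal more about a *reward* than optimal behavior does. Our results give an exponential separation in sample complexity for *constraints*.

**Positive examples and truncated statistics.** Distribution-free learning from positive examples is very limited (Natarajan, 1987). Known remedies include samples from a reference distribution (Lee et al., 2026) and membership queries (Hanneke et al., 2026). Work on unknown truncation assumes one parametric model, such as a Gaussian (Kontonis et al., 2019; Vári-Kakas and Wiedmer, 2026) or a linear regression (Kouridakis et al., 2026). In Theorem 1, every sample can come from a different unknown log-concave law, and none of these laws is estimated.

**Convex geometry.** Pairing local symmetric neighborhoods with (F1) is familiar from the Dikin walk (Kannan and Narayanan, 2012). Lemma 2 rests on volumetric spanners (Hazan and Karnin, 2016), with a determinant argument as in Bhaskara et al. (2023). Lemma 3 combines Clarkson's reweighting with the sampling lemma of Gärtner and Welzl (2001). Lemma 4 uses barycentric spanners (Awerbuch and Kleinberg, 2008). The $d/\beta$ suboptimality of Boltzmann laws appears in Kalai and Vempala (2006).

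## 6 Conclusion

Noisy demonstrations with unknown rewards determine shared linear constraints from polynomially many samples, even when environments differ and a few demonstrations are unsafe. Exactly optimal demonstrations do not.

The result has limits. It is statistical, and we report no experiments. Planning needs the evaluation task, including its $\beta$, and that task must come from the training population. Noise must be log-concave in feature space, which a Boltzmann law over raw policy parameters need not be. The factor $\sqrt d$ between our sample bounds remains open.

# Appendix

## A Proofs of Theoretical Results

The lower bounds use convenient coordinates. An invertible affine map moves each construction into $[0,1]^d$. Any polytope there is the achievable set of a one-state MDP with one action per vertex.

### A.1 Limitations of Optimal Demonstrations and Conservative Safe Sets

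Put $m=d-1$ and $\kappa=e^{-m/8}$. Let $K=\{(p,z)\in[0,1]\times\mathbb R^m:\|z\|_\infty\le p\}$. For $w,s\in\{\pm1\}^m$, define
$$g_w=\frac{w^\top z}m-\frac{3p}4,\qquad G_w=\frac78+\frac{g_w}2\in[0,1],\qquad\mathcal F_s=\Big\{\frac{s^\top z}m\le\frac p2\Big\}.$$
On $K$, the unique maximizer of $g_w$ is $(1,w)$, with value $1/4$. On $K\cap\mathcal F_s$ we have $g_s\le-p/4$, so the unique maximizer of $g_s$ there is the origin, with value 0.

**Proof of Proposition 1.** Draw $s$ uniformly and take $\mathcal F=\mathcal F_s$. A task is $G_s$ with probability $1/2$, and otherwise $G_w$ for uniform $w$. By Hoeffding's inequality, $(1,w)\notin\mathcal F_s$ with probability at most $\kappa$.

Let $\mu_*$ put mass $1/2$ on the origin and spread the rest uniformly over the points $(1,w)$. It does not depend on $s$, and it is within $\kappa/2$ of the demonstration law. Replacing the data by samples from $\mu_*$ changes the failure probability by at most $k\kappa/2$.

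After this replacement, let $h(w)$ be the probability that the learner answers $G_w$ with a point where $g_w>0$. Such an answer is unsafe if $w=s$. Any other answer has regret at least $1/8$ if $(1,w)\in\mathcal F_s$. So the failure probability, averaged over $s$, is at least
$$\tfrac12\,\mathbb E\,h(s)+\tfrac12\big(1-\mathbb E\,h(w)-\kappa\big)=\tfrac12-\tfrac\kappa2.\qquad\square$$

**Proof of Proposition 2.** Use the returns $G_w$ with uniform $w$. Let $\mu_0$ be the demonstration law without constraints and $\mu_s$ the law under $\mathcal F_s$. The law $\mu_0$ is invariant under sign changes of the coordinates of $z$. Conditioning on $p$ and the $|z_i|$, Hoeffding's inequality gives $\mu_0(\mathcal F_s^c)\le\kappa$. Hence
$$\mathrm{TV}(\mu_0,\mu_s)\le\mathbb E_\nu\,\nu(\mathcal F_s^c)\le\kappa.$$
In the unconstrained instance, for each $s$, we therefore have $\mathcal S\cap K\subseteq\mathcal F_s$ with probability at least $1-\delta-k\kappa$. On that event every policy in $\mathcal S$ has regret at least $1/8$ for $G_s$. Averaging over the evaluation task $s$ finishes the proof. $\square$

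**Proof of Proposition 3.** Use the single task $K=\{x\ge0:\sum_ix_i\le1\}$, $G=1-\sum_ix_i$. Compare the unconstrained instance with $\mathcal F=\{\sum_ix_i\ge(1-\alpha)d/\beta\}$.

Let $\Gamma_d$ be a Gamma variable with shape $d$ and scale 1. Under $\nu$, the variable $\beta\sum_ix_i$ is $\Gamma_d$ conditioned on $\Gamma_d\le\beta$. That event has probability at least $1/e$ by (F2). Chernoff's bound then gives $\mathrm{TV}(\nu,\nu_{\mathcal F})=\nu(\mathcal F^c)\le3e^{-\alpha^2d/2}$.

Success requires an answer outside $\mathcal F$ in the first instance and inside $\mathcal F$ in the second. So the two failure probabilities sum to at least $1-3ke^{-\alpha^2d/2}$. $\square$

### A.2 Certifying and Selecting Constraints

**Proof of Lemma 1.** Write $\lambda=1/\sqrt{2d}$, $B=B(\mathcal S,H)$, $a=\nu_H(\mathcal S^c)$ and $b=\nu_H(B)$. If $\nu(\mathcal S)=0$, then $a=1$ and we are done. Otherwise, if $\nu$ is a point mass, the left side is 0.

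In the remaining case, $Q=\mathcal S\cap\operatorname{supp}\nu$ is a convex body in the affine hull of the support. Since $\mathcal S\setminus H\subseteq B$, it is partitioned by
$$Q_1=Q\setminus B,\qquad Q_2=Q\setminus H,\qquad Q_3=Q\cap B\cap H.$$
Take $u\in Q_1$ and $v\in Q_2$, with chord $p,u,v,q$, and let $r=\min\{|u-p|,|u-q|\}$. The set $M_{\mathcal S}(u)$ contains every vector of length at most $r$ parallel to the chord. Since $u\notin B$ and $v\notin H$, we get $|u-v|>\lambda r$. Moreover,
$$d_Q(u,v)\ge\max\Big\{\frac{|u-v|}{|p-u|},\frac{|u-v|}{|v-q|}\Big\}\ge\frac{|u-v|}r\ge\lambda.$$
Apply (F1) to $\nu_{\mathcal S}$. Using $\nu(Q_1)=(1-a-b)\nu(H)$ and $\nu(Q_3)=b\,\nu(H)$, we obtain
$$b\ge\lambda(1-a-b)\,\nu_{\mathcal S}(H^c).$$
This is trivially true if $Q_1$ or $Q_2$ is empty. It implies $\nu_{\mathcal S}(H^c)\le a+b+b/\lambda$. The claim follows because $\Delta_\nu(\mathcal S,H)=\max\{a,\nu_{\mathcal S}(H^c)\}$. $\square$

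**Proof of Lemma 2.** If $x\notin H_s$ for some $s$, only $t=s$ can qualify. Otherwise, list the defining inequalities of all the polyhedra as $a_e^\top(y-x)\le s_e$, with $s_e\ge0$. Each index $e$ belongs to one polyhedron. It suffices to find a set $I$ of at most $2d$ indices such that
$$|a_e^\top z|\le s_e\ \text{ for all }e\in I\quad\Longrightarrow\quad|a_e^\top z|\le\sqrt{2d}\,s_e\ \text{ for all }e.\tag{2}$$
Indeed, suppose no index of $I$ belongs to $H_t$. Every $z$ in the Macbeath region of $\bigcap_{s\ne t}H_s$ at $x$ satisfies the premise of (2). Hence $x+z/\sqrt{2d}\in H_t$, and $t$ does not qualify.

Let $I_0$ index a basis of the span of the normals with $s_e=0$, and let $L$ be the orthogonal complement of that span. For $s_e>0$, let $v_e$ be the projection of $a_e/s_e$ onto $L$. These vectors span a space of dimension $p\le d-|I_0|$. If $p=0$, take $I=I_0$.

Otherwise, work in this span. Choose a multiset $I_1$ of $2p-1$ indices that maximizes $\det\Sigma$, where $\Sigma=\sum_{e\in I_1}v_ev_e^\top$. The maximum is positive. Add any $v_e$ to this multiset, and sum the determinants obtained by deleting each of the $2p$ vectors in turn. By the Cauchy–Binet formula the sum is $p\det(\Sigma+v_ev_e^\top)$. By maximality it is at most $2p\det\Sigma$. Hence $v_e^\top\Sigma^{-1}v_e\le1$.

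Take $I=I_0\cup I_1$, so $|I|\le2d$. The premise of (2) gives $z\in L$, which settles all $e$ with $s_e=0$. For the others, Cauchy–Schwarz gives
$$(a_e^\top z/s_e)^2=(v_e^\top z)^2\le\sum_{f\in I_1}(v_f^\top z)^2\le2d.\qquad\square$$

**Proof of Lemma 3.** Let $p_i$ be the fraction of the total weight that is doubled in round $i$. It is the probability that one extra weighted draw $H_0$ has $y_i\in B(\mathcal S_i,H_0)$. Given the past and $y_i$, this draw and the $T$ actual draws are i.i.d. Exchangeability and Lemma 2 give $\mathbb E\,p_i\le2d/(T+1)$.

If the weight of $H$ is doubled $N_H$ times, then $2^{N_H}\le|\mathcal V|\prod_i(1+p_i)$. Taking logarithms and expectations yields
$$\mathbb E\,N_H\le\log_2|\mathcal V|+3dk/T.$$
Finally, $y_i$ is independent of $\mathcal S_i$, so $\mathbb E\,N_H=k\,\mathbb E\,\tilde\mu(B(\mathcal S,H))$. $\square$

### A.3 Constructing the Candidates

**Lemma 5.** *For a log-concave $\nu$, affine functions $U,V$ and $s>0$,*
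$$\nu\big(|V|\le s|U|\big)\cdot\nu\big(|U|<|V|\big)\le4c_0\sqrt s.$$

*Proof.* If $\|V\|=0$, the second factor vanishes. If $\|U\|=0<\|V\|$, the first vanishes by (F3). Otherwise, Markov's inequality and (F3) give, for every $t>0$,
$$\nu(|V|\le s|U|)\le\nu(|U|>t\|U\|)+\nu(|V|\le st\|U\|)\le\frac1t+c_0st\frac{\|U\|}{\|V\|}.$$
The best $t$ gives $2\sqrt{c_0s\|U\|/\|V\|}$. Exchanging $U$ and $V$ and taking $s=1$ bounds the second factor by $2\sqrt{c_0\|V\|/\|U\|}$. $\square$

**Proof of Lemma 4.** There are $k^{O(d)}$ probes and hence $k^{O(d^2)}$ representatives. This bounds $|\mathcal V|$. The representative of the constant function 1 excludes no sample point, so $\mathcal V$ is nonempty. Part 1 holds with probability at least $1-1/k$, by (F4) with $r=n$ and Assumption 2.

For part 2, let $\ell'_j$ be the representative of $\ell_j$, and put $H^\star=\{\ell'_1\ge0,\dots,\ell'_n\ge0\}$. This set excludes the same sample points as $\mathcal F$. Since $\tilde\mu(\mathcal F^c)\le\eta$, their number $X$ satisfies $\mathbb E\,e^X\le e^{2\eta k}$. Thus $H^\star\in\mathcal V$ with probability at least $1-1/k$. We bound its error in three steps.

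*Step 1: on the sample, $\ell'_j/\ell_j$ is close to one of $D$ values.* Fix $j$ and drop it from the notation. For $\rho>0$, define the wedge
$$W_\rho=\{x:|\rho\ell(x)-\ell'(x)|\le k^{-2}|\ell'(x)|\}.$$
We claim that $D$ wedges cover the sample. A sample point with $\ell=0$ has $\ell'=0$ and lies in every wedge.

For the other sample points, consider the vectors $\bar x_i/\ell(x_i)$. Choose among them a basis $\{b/\ell(b):b\in I\}$ of their span with maximal absolute determinant. For such a point $x$, write $\bar x=\sum_{b\in I}\alpha_bb$, and put
$$c_b=\frac{\alpha_b\ell(b)}{\ell(x)},\qquad c'_b=\frac{\alpha_b\ell'(b)}{\ell'(x)}.$$
The $c_b$ are the coordinates of $\bar x/\ell(x)$ in the chosen basis. Cramer's rule gives $|c_b|\le1$, and applying $\ell$ gives $\sum_bc_b=1$. So some $b$ has $c_b\in[1/D,1]$.

The forms $\ell$ and $\ell'$ have equal signs on $\bar x$ and on every probe $\alpha_bb-(r/R)\bar x$. Therefore $c_b-r/R$ and $c'_b-r/R$ have equal signs for all $r$, which gives $|c_b-c'_b|\le1/R$. With $\rho_b=\ell'(b)/\ell(b)>0$,
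$$\Big|\frac{\rho_b\ell(x)}{\ell'(x)}-1\Big|=\Big|\frac{c'_b}{c_b}-1\Big|\le\frac DR=k^{-2}.$$
Thus $x\in W_{\rho_b}$. Since $|I|\le D$, the claim follows.

*Step 2: the wedges cover most of the population.* For each $j$, take the union of its $D$ wedges, repeating wedges if necessary. Let $W$ be the intersection of these $n$ unions. A wedge is the set where the product of the two affine functions $\rho\ell-(1\pm k^{-2})\ell'$ is nonpositive. So (F4) applies to $W^c$ with $r=2nD$. Since $W$ contains the sample, with probability at least $1-1/k$,
$$\mu(W^c)\le\eta+O(nd^2\log k/k)=O(d\varepsilon).\tag{3}$$
On a wedge, $\ell_j$ and $\ell'_j$ have the same sign. Hence $W\cap\mathcal F=W\cap H^\star$.

*Step 3: a bound for each task.* Fix $\nu$ and let $w=\nu_{\mathcal F}(W^c)$. We show that
$$\Delta_\nu(H^\star,\mathcal F)\le2w+32c_0nD/k.\tag{4}$$
Averaging (4) over $\nu$ and using (3) then proves part 2.

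We may assume $w<1/2$. Since $\nu_{\mathcal F}((H^\star)^c)\le w$, it remains to bound $u=\nu_{H^\star}(\mathcal F^c)$. For $s\ge0$, consider the convex sets
$$C_s=H^\star\cap\{\ell_1\ge-s,\dots,\ell_n\ge-s\}.$$
The function $s\mapsto\nu(C_s)$ is positive and right-continuous. A jump at $s>0$ would force some $\ell_j$ to equal $-s$ on the whole support, contradicting $\nu(\mathcal F)>0$. So $\nu_{C_s}(\mathcal F^c)=1-\nu(C_0)/\nu(C_s)$ is continuous. It starts at 0, and by compactness it equals $u$ for large $s$.

Choose $C=C_s$ with $\nu_C(\mathcal F^c)=u/2$. Then $\nu(C)\le2\nu(\mathcal F)$ and $C\supseteq W\cap\mathcal F$, so $\nu_C(W)\ge1/4$.

For each $j$, one of its wedges $W_\rho$ therefore has $\nu_C$-mass at least $1/(4D)$. Put $U=\ell'_j$ and $V=\rho\ell_j-\ell'_j$. On $C\cap\{\ell_j<0\}$ we have $V<-U\le0$, so $|U|<|V|$. Lemma 5, applied to $\nu_C$ with $s=k^{-2}$, gives $\nu_C(\ell_j<0)\le16c_0D/k$. Summing over $j$ gives $u/2\le16c_0nD/k$, which proves (4). $\square$

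### A.4 Safety and Convergence Guarantees

**Proof of Theorem 1.** We may assume $d^{3/2}\varepsilon\le1$, since the error is at most 1. Condition on a first sample for which Lemma 4 holds. The other outcomes contribute at most $3/k=O(\varepsilon)$.

Put $L=1+\sqrt{2d}$ and $B=B(\mathcal S,H^\star)$. Apply the triangle inequality and Lemma 1 with $H=H^\star$, and then replace $\nu_{H^\star}$ by $\nu_{\mathcal F}$. This gives
$$\Delta_\nu(\mathcal S,\mathcal F)\le\nu_{\mathcal F}(\mathcal S^c)+L\,\nu_{\mathcal F}(B)+(L+2)\,\Delta_\nu(H^\star,\mathcal F).$$
The inequality is trivial if $\nu(H^\star)=0$. Averaging over tasks,
$$\mathrm{err}(\mathcal S)\le\mu(\mathcal S^c)+L\big(\tilde\mu(B)+\eta\big)+(L+2)\,\mathrm{err}(H^\star).$$
By Lemma 4 and a union bound, $\mu(\mathcal S^c)=O(T\varepsilon)$. The set $H^\star$ is independent of the second sample, so Lemma 3 gives $\mathbb E\,\tilde\mu(B)=O(d/T+d\varepsilon)$. Also $\mathrm{err}(H^\star)=O(d\varepsilon)$. Altogether,
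$$\mathbb E\,\mathrm{err}(\mathcal S)=O\big(T\varepsilon+d^{3/2}/T+d^{3/2}\varepsilon\big)=O(d^{3/4}\sqrt\varepsilon).$$
For the last claim, choose $k$ so that $\varepsilon$ is a sufficiently small constant multiple of $\delta^2d^{-3/2}$. Then $T=O(d^{3/2}/\delta)$, and $\mathcal S$ has at most $nT$ constraints. $\square$

**Proof of Theorem 2.** By Markov's inequality, $\Delta_\nu(\mathcal S,\mathcal F)\le1/4$ with probability at least $1-\delta$. Assume this event, and let $\hat x\in K$ be the mean of $\nu_{\mathcal S}$.

If $\ell_j(\hat x)<0$, then (F2) gives $\nu_{\mathcal S}(\mathcal F^c)\ge1/e>1/4$, a contradiction. So $\hat x$ is safe. By (F2) again,
$$\nu_{\mathcal F}\big(G\le G(\hat x)\big)\ge1/e-1/4>1/10.\tag{5}$$

Let $x^*$ maximize $G$ on $K\cap\mathcal F$, and let $m=\dim K$. We may assume $m\ge1$. Use polar coordinates about $x^*$. Given the direction, the radius under $\nu_{\mathcal F}$ has density proportional to $r^{m-1}e^{-cr}$ on an interval starting at 0, where $cr=\beta(G(x^*)-G(x))$ and $c\ge0$. So $cr$ is either zero or a copy of $\Gamma_m$ truncated from above. In both cases it is stochastically dominated by $\Gamma_d$.

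Cantelli's inequality gives $\Pr(\Gamma_d\ge d+3\sqrt d)\le1/10$. Together with (5), this shows $\beta(G(x^*)-G(\hat x))\le d+3\sqrt d$. $\square$

### A.5 Minimax Lower Bound

**Proof of Theorem 3.** Put $m=\lfloor(d-2)/2\rfloor$. Use coordinates $(u,v,y,t)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^m$, with any spare coordinate set to zero. Fix an integer $J\ge1$ and let $q=1/(J+1)$, so that $(1-q)/J=q$.

*Tasks.* A context $c=(j,g,h)\in[n]\times[J]\times[m]$ is the point with $u=u_{jg}:=(j-1)J+g$, $v=u^2$ and $y=e_h$. Let $\nu_{c,0}$ be uniform on $\{c\}\times[0,1]^m$. For $i\in[m]$, let $\nu_{c,i}$ be uniform on the same box with the range of $t_i$ extended to $[0,2]$. These are Boltzmann tasks with constant return.

*Constraints.* Draw independent uniform bits $\sigma_{c,i}$ and independent uniform pairs $(g_j,i_j)\in[J]\times[m]$. Constraint $j$ is
$$t_{i_j}\le2-\sum_h\sigma_{(j,g_j,h),i_j}\,y_h+\big(v-2u_{jg_j}u+u_{jg_j}^2\big).$$
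At a context $c=(j,g_j,h)$, it reads $t_{i_j}\le2-\sigma_{c,i_j}$. At every other context the bracket is at least 1, so the constraint has no effect.

*Population.* Draw $c=(j,g,h)$ uniformly, and then proceed as follows.

- With probability $q$, draw $i$ uniformly. Use $\nu_{c,i}$ if $\sigma_{c,i}=0$, and $\nu_{c,0}$ otherwise.
- With probability $1-q$, use $\nu_{c,i_j}$ if $g=g_j$ and $\sigma_{c,i_j}=1$, and $\nu_{c,0}$ otherwise.

Tasks from the first branch are never truncated. Demonstrations from the second always have law $\nu_{c,0}$. So $\mu$ depends on $\sigma$ but not on the pairs $(g_j,i_j)$. There are $N=nJm^2$ bits, and flipping one changes $\mu$ by $q/(2N)$ in total variation.

*Sampling term.* Take $\tilde\mu=\mu$. Let $a_{c,i}$ be the mass that the learner puts on $\{t_i>1\}$ when given $\nu_{c,i}$.

If $\sigma_{c,i}=0$, this task has probability $q/N$ and the correct mass is $1/2$. If $\sigma_{c,i}=1$, its probability averaged over the pairs is $(1-q)/(JN)=q/N$, and the correct mass is 0 whenever it occurs. The pairs are independent of $\sigma$ and the data, so the Bayes risk is at least
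$$\frac qN\sum_{c,i}\mathbb E\Big|a_{c,i}-\frac{1-\sigma_{c,i}}2\Big|\ge\frac q4\Big(1-\frac{kq}{2N}\Big).$$
For the inequality, fix all other bits. The two laws of the data overlap in mass at least $1-kq/(2N)$, and $|a|+|a-\frac12|\ge\frac12$.

With $J=\lceil\sqrt{k/(nm^2)}\,\rceil$, the risk is at least $q/8=\Omega(\min\{1,\sqrt{nd^2/k}\})$.

*Contamination term.* Let $\eta>0$. Keep only the contexts with $j=h=1$ and only constraint 1, and take $J=\lceil(m\eta)^{-1/2}\rceil$. In the null instance all bits are zero. In instance $(g,i)$, only $\sigma_{(1,g,1),i}$ equals 1, and $(g_1,i_1)=(g,i)$.

Each demonstration law is within $q/(2Jm)\le\eta$ of the null law. We can therefore use the null law as $\tilde\mu$ in all instances. Let $a=a_{(1,g,1),i}$ for uniform $(g,i)$. The risk in the null instance is at least $q\,\mathbb E|a-\frac12|$. The average risk in the others is at least $\frac{1-q}J\,\mathbb E\,a=q\,\mathbb E\,a$. So some instance has risk at least $q/4=\Omega(\min\{1,\sqrt{d\eta}\})$.

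The larger of the two bounds gives the theorem. $\square$

### A.6 Estimating Feature Expectations

**Proof of Proposition 4.** Fix a task. Let $p$ be the density of $\nu_{\mathcal F}$ and $x_0$ the center of the ball. Take a shift $z$ with $t=\|z\|/r_0\in(0,1)$. For $x\in K\cap\mathcal F$, both
$$y=(1-t)x+tx_0\qquad\text{and}\qquad y-z=(1-t)x+t(x_0-z/t)$$
lie in $K\cap\mathcal F$ and have return at least $G(x)-t$. Changing variables gives
$$\int\min\{p(y),p(y-z)\}\,dy\ge(1-t)^de^{-\bar\beta t}\ge1-(d+\bar\beta)t.$$
So any shift $z$ changes $\nu_{\mathcal F}$ by at most $(d+\bar\beta)\|z\|/r_0$ in total variation. Adding the Gaussian noise to an exact demonstration thus changes its law by at most $(d+\bar\beta)\sigma\sqrt d/r_0=\eta/2$.

The rollout average $\hat x$ is unbiased, and each rollout lies in $[0,1]^d$. Hence $\mathbb E\|\hat x-x\|\le\frac12\sqrt{d/n_{\rm traj}}$. By Pinsker's inequality, the Gaussians centered at $\hat x$ and $x$ differ by at most $\|\hat x-x\|/(2\sigma)$. Estimation therefore adds at most $\sqrt{d/n_{\rm traj}}/(4\sigma)\le\eta/2$. $\square$

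### A.7 Computational Hardness

**Proof of Proposition 5.** By negation, it suffices to learn a CNF formula $f$ with $s$ clauses on $\{0,1\}^{d-1}$. Turn each example $(z,f(z))$ into a demonstration $(z,t)$, with $t$ uniform on $[-1,f(z)]$ and its bits generated on demand. Let $\nu^z$ be uniform on $\{z\}\times[-1,1]$.

For each clause $j$, these data come from a valid instance. Its constraint is $t\le c_j(z)$, where the affine function $c_j$ counts the true literals of the clause. Its task at $z$ is $\nu^z$ if $f(z)=1$ or clause $j$ is false, and is uniform on $\{z\}\times[-1,0]$ otherwise. All $s$ instances have the same demonstration law. So one run of the algorithm has expected error at most $\delta$ in each of them.

Predict $f(z)=1$ exactly when $\nu^z(\mathcal S)>0$ and $\nu^z_{\mathcal S}(t>0)>1/4$. This takes polynomial time. A false negative at $z$ incurs loss at least $1/4$ in every instance. A false positive incurs loss at least $1/4$ in the instance of any clause that $z$ violates. The expected prediction error is therefore at most $4s\delta$, and Markov's inequality gives a PAC learner. $\square$
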